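# Notes on the exact inconsistency threshold for the existence of solutions in the Heuristic Rating Estimation approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Heuristic Rating Estimation (HRE) approach computes the values of $k$ unknown concepts from reciprocal pairwise comparisons and $r=n-k$ reference values. Its linear system is known to have a positive solution when Koczkodaj's inconsistency index is small enough.

This article finds the exact threshold for that guarantee when the $k\ge3$ unknown concepts are all compared with one another and at least one is compared with a reference. If the $i$-th of them takes part in $d_i$ comparisons, the threshold is $1-\alpha$, where $\alpha\in(0,1)$ solves $\prod_i(d_i+\alpha)/(d_i+1/\alpha)=\alpha^2$. For complete matrices with $r/n\to0$ it is asymptotic to $\sqrt{6r/n}$, whereas earlier results give $r/(n-1)$. The threshold for complete matrices with $q$ references remains valid under arbitrary missing comparisons, provided that each unknown concept is compared with at least $q$ references. Sharp bounds on the solution are also given for complete matrices below the threshold.

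## 1 Introduction

Ranking objects two at a time goes back at least to Llull [5], and owes much of its present popularity to Saaty [19]. Research on pairwise comparisons (PC) now covers the measurement of inconsistency [3, 9, 10], incomplete data [2, 8] and rankings with reference values. The last topic includes the Heuristic Rating Estimation (HRE) approach [11], in which $r$ of the $n$ concepts have known values and the other $k=n-r$ values solve a linear system $A\mu=b$.

The solution is a ranking only if it is positive. Kułakowski [12] proved that this is so for a complete PC matrix $M$ with $0<r\le n-2$ whenever Koczkodaj's index satisfies

$$\mathscr K(M)<1-\frac{1+\sqrt{1+4(n-1)(n-r-2)}}{2(n-1)}.\tag{1}$$

He also observed that $M$ may be replaced by its submatrix $\widetilde M$ on the unknown concepts.

Szybowski, Kułakowski and Mazurek [20] recently gave an optimal invertibility condition in terms of Saaty's index, equivalent to $\lambda_{\max}(\widetilde M)<n$, and a counterpart for incomplete matrices. This spectral test leaves open how much inconsistency may be allowed in the triads. Combined with the estimate $\lambda_{\max}(\widetilde M)\le1+(k-1)/(1-\mathscr K(\widetilde M))$ of [13, Theorem 4], it improves (1) to

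$$\mathscr K(\widetilde M)<\frac r{n-1}.\tag{2}$$

To our knowledge, (2) is the best general guarantee in terms of $\mathscr K$ supplied by this literature. For $k=3$ the two indices determine each other [3], so that case is already understood for complete matrices. For incomplete matrices there are also sufficient conditions based on diagonal dominance [14].

Section 3 replaces (1) and (2) with the best possible bound, and allows comparisons with the references to be missing. Below this bound every matrix has a positive solution. At each level of inconsistency from the bound upwards, some matrix has none. Section 4 treats missing comparisons between unknown concepts, and Section 5 estimates the solution for complete matrices.

## 2 Preliminaries

### 2.1 Pairwise comparisons method

A PC matrix $M=[m_{ij}]$ records positive judgments about concepts $c_1,\dots,c_n$. All PC matrices here are reciprocal: $m_{ii}=1$ and $m_{ji}=1/m_{ij}$. For a complete matrix put

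$$t_{ijl}=\ln(m_{ij}m_{jl}m_{li}),\qquad \tau(M)=\max_{i,j,l}|t_{ijl}|.$$

The number $t_{ijl}$ changes sign when two indices are exchanged, and vanishes when two coincide.

**Definition 1** ([9]). Koczkodaj's inconsistency index is $\mathscr K(M)=1-e^{-\tau(M)}$.

This agrees with the usual formula, since $\min\{|1-e^t|,|1-e^{-t}|\}=1-e^{-|t|}$. For an incomplete matrix, $\tau$ and $\mathscr K$ denote the minima over all reciprocal completions. They can be found by linear programming [2].

**Definition 2.** For $\tau>0$, a complete PC matrix is *$\tau$-cyclic* if, after renumbering, $m_{ij}=e^\tau v_i/v_j$ for all $i<j$ and some positive numbers $v_i$.

In such a matrix $t_{ijl}=\tau$ whenever $i<j<l$. For $v_i\equiv1$ it is a Toeplitz matrix of the kind studied in [4, 10].

### 2.2 Heuristic Rating Estimation approach

Let $c_1,\dots,c_k$ be the unknown concepts, and let the reference values $\mu_{k+1},\dots,\mu_n>0$ be given. Write $i\sim j$ if $i\ne j$ and $m_{ij}$ is available. We call this relation the *pattern* of $M$, and denote by $G$ the graph it induces on $\{1,\dots,k\}$.

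For $i\le k$, let $d_i$ be the number of concepts compared with $c_i$, and $r_i$ the number of references among them. **Throughout, each component of $G$ is assumed to contain a vertex with $r_i>0$.**

The HRE equations [11, 14] are

$$\mu_i=\frac1{d_i}\sum_{j\sim i}m_{ij}\mu_j,\qquad i=1,\dots,k.$$

Let $D=\operatorname{diag}(d_1,\dots,d_k)$. Let $N$ be the $k\times k$ matrix with entries $m_{ij}$ for $i\sim j$ and zero elsewhere. The equations become $A\mu=b$, where

$$A=I-Q,\qquad Q=D^{-1}N,\qquad b_i=\frac1{d_i}\sum_{l>k,\ l\sim i}m_{il}\mu_l.$$

For complete $M$ we have $d_i=n-1$, which gives the system of [12]. We call $M$ *feasible* if the system has exactly one solution and that solution is strictly positive.

### 2.3 M-matrices

Let $\rho$ denote the spectral radius. For $Q\ge0$, the matrix $I-Q$ is a nonsingular M-matrix exactly when $\rho(Q)<1$. Its inverse is then $\sum_{j\ge0}Q^j\ge0$; see [18].

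By the Perron–Frobenius theorem, $\rho(Q)$ has nonnegative left and right eigenvectors, which are positive if $Q$ is irreducible. Multiplying by the left eigenvector shows that, for irreducible $Q$ and positive $w$,

$$Qw\le w,\ Qw\ne w\ \Longrightarrow\ \rho(Q)<1,\qquad\quad Qw\ge w\ \Longrightarrow\ \rho(Q)\ge1.\tag{3}$$

**Lemma 1.** *If $\rho(Q)<1$, then $M$ is feasible. Otherwise $A\mu=b$ has no nonnegative solution.*

*Proof.* In the first case the unique solution is $\sum_jQ^jb$. It is positive because every vertex is joined by a path in $G$ to a vertex $i$ with $b_i>0$.

In the second case, choose a component of $G$ whose block of $Q$ has spectral radius $\rho(Q)$. Let $u$ be the positive left eigenvector of that block, extended by zeros. Every solution satisfies $(1-\rho(Q))u^T\mu=u^Tb>0$, which excludes $\mu\ge0$. ∎

For $k\le2$, the radius $\rho(Q)$ is $0$ or $(d_1d_2)^{-1/2}<1$, so $M$ is always feasible. From now on $k\ge3$.

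## 3 Exact inconsistency based condition for the existence of a solution

**Theorem 1.** *Suppose that every two unknown concepts are compared. Then the equation*

$$\prod_{i=1}^k\frac{d_i+\alpha}{d_i+1/\alpha}=\alpha^2\tag{4}$$

*has exactly one root $\alpha_*=e^{-\tau_*}$ in $(0,1)$, and the following hold.*

1. *If $\mathscr K(\widetilde M)<1-\alpha_*$, then $A$ is a nonsingular M-matrix and $M$ is feasible.*
2. *The same is true if $\mathscr K(\widetilde M)=1-\alpha_*$ and $\widetilde M$ is not $\tau_*$-cyclic.*
3. *If $\widetilde M$ is $\tau$-cyclic with $\tau\ge\tau_*$, then $A\mu=b$ has no nonnegative solution.*

The proof constructs a test vector for (3) from two lemmas. For equal weights, the inequality in the first follows from the conditions of Landau [15] and Moon [17] on tournament scores. For unequal weights, the factors $\sinh a_j$ make all transitive tournaments give the same value.

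**Lemma 2.** *Let $a_1,\dots,a_p>0$, and let $[s_{jl}]$ be a real skew-symmetric matrix with $|s_{jl}|\le1$. Then*

$$\sum_{j=1}^p\sinh(a_j)\exp\Big(\sum_{l=1}^ps_{jl}a_l\Big)\le\sinh(a_1+\dots+a_p).$$

*Equality holds if and only if, after renumbering, $s_{jl}=1$ for all $j<l$.*

*Proof.* Put $z_j=\sum_ls_{jl}a_l$ and $z_j^*=\sum_{l>j}a_l-\sum_{l<j}a_l$. For $0\le j\le p$ put $u_j=\sum_{l>j}a_l-\sum_{l\le j}a_l$. Then $z_j^*+a_j=u_{j-1}$ and $z_j^*-a_j=u_j$. Hence, for every numbering,

$$\sum_j\sinh(a_j)e^{z_j^*}=\frac12\sum_j(e^{u_{j-1}}-e^{u_j})=\sinh(a_1+\dots+a_p).\tag{5}$$

This proves equality in the stated case. For arbitrary real numbers $g_j$, skew-symmetry gives

$$\sum_jg_ja_j(z_j^*-z_j)=\sum_{j<l}(g_j-g_l)a_ja_l(1-s_{jl}).\tag{6}$$

Take $g_j=e^{z_j}\sinh(a_j)/a_j$, and choose the numbering so that $g_1\ge\dots\ge g_p$. Convexity of the exponential and (6) yield

$$\sum_j\sinh(a_j)(e^{z_j^*}-e^{z_j})\ge\sum_jg_ja_j(z_j^*-z_j)\ge0.$$

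With (5), this is the required inequality. If equality holds, strict convexity forces $z_j=z_j^*$ for all $j$. Then (6), applied with $g_j=-j$, gives $s_{jl}=1$ for $j<l$. ∎

The test vector is a weighted modification of the row geometric mean [6].

**Lemma 3.** *Let $H=[h_{ij}]$ be a complete PC matrix of order $p\ge3$ with $\tau(H)\le\tau$. Let $a_1,\dots,a_p>0$ have sum $\tau$, and put*

$$w_j=\sinh(a_j)\prod_{l=1}^ph_{jl}^{\,a_l/\tau}.$$

*Then, for every $i$,*

$$\sum_{j\ne i}h_{ij}w_j\le\frac{\sinh(\tau-a_i)}{\sinh a_i}\,w_i.\tag{7}$$

*Equality holds for all $i$ if and only if $H$ is $\tau$-cyclic.*

*Proof.* Compute $t_{ijl}$ from $H$ and fix $i$. Since the exponents $a_l/\tau$ sum to one,

$$\frac{h_{ij}w_j}{w_i}=\frac{\sinh a_j}{\sinh a_i}\exp\Big(\sum_{l\ne i}\frac{t_{ijl}}\tau a_l\Big).$$

Thus (7) is Lemma 2 for $s_{jl}=t_{ijl}/\tau$ on the indices other than $i$.

If $H$ is $\tau$-cyclic, then $s_{jl}=1$ whenever $j$ precedes $l$ in the list $i+1,\dots,p,1,\dots,i-1$. So equality holds in every row.

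Conversely, equality in row $1$ allows us to renumber the other indices so that $t_{1jl}=\tau$ for $1<j<l$. Definition 2 then holds with $v_1=1$ and $v_j=e^\tau h_{j1}$ for $j>1$. ∎

*Proof of Theorem 1.* For $\tau\ge0$ define

$$a_i(\tau)=\frac12\ln\frac{d_i+e^\tau}{d_i+e^{-\tau}},\qquad F(\tau)=\sum_{i=1}^ka_i(\tau)-\tau.$$

For $\tau>0$ the numbers $a_i(\tau)$ are positive, and rearranging their definition gives

$$\frac{\sinh(\tau-a_i(\tau))}{\sinh a_i(\tau)}=d_i.\tag{8}$$

Equation (4) with $\alpha=e^{-\tau}$ says that $F(\tau)=0$. Since $d_i=k-1+r_i\ge2$, the derivative

$$a_i'(\tau)=\frac12-\frac{d_i^2-1}{2(d_i^2+1+2d_i\cosh\tau)}$$

is strictly increasing on $[0,\infty)$. So $F$ is strictly convex there. As some $r_i$ is positive, we also have

$$F(0)=0,\qquad F'(0)=\sum_i\frac1{k+r_i}-1<0,\qquad \lim_{\tau\to\infty}F'(\tau)=\frac k2-1>0.$$

Therefore $F$ has exactly one positive zero $\tau_*$. It is negative on $(0,\tau_*)$ and positive beyond $\tau_*$.

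Suppose that $\tau(\widetilde M)\le\tau_*$. Apply Lemma 3 to $\widetilde M$ with the weights $a_i(\tau_*)$, whose sum is $\tau_*$. By (8) we get $Qw\le w$, with $Qw=w$ only if $\widetilde M$ is $\tau_*$-cyclic. Since $Q$ is irreducible, (3) and Lemma 1 prove assertions 1 and 2.

Now let $\widetilde M$ be $\tau$-cyclic with $\tau\ge\tau_*$. As $F(\tau)\ge0$, there are weights $0<a_i\le a_i(\tau)$ with sum $\tau$. For these weights (7) is an equality in every row. The function

$$a\mapsto\frac{\sinh(\tau-a)}{\sinh a}=\sinh\tau\coth a-\cosh\tau$$

is decreasing, so (8) gives $Qw\ge w$. Assertion 3 follows from (3) and Lemma 1. ∎

For complete matrices the condition takes a simpler form. Define the strictly increasing function

$$\Lambda_k(\tau)=\frac{\sinh((k-1)\tau/k)}{\sinh(\tau/k)}=\sum_{j=1}^{k-1}\cosh\big((1-2j/k)\tau\big),\qquad\Lambda_k(0)=k-1.$$

When all $d_i$ equal $n-1$, we have $a_i(\tau_*)=\tau_*/k$. Thus $\tau_*$ is determined by

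$$\Lambda_k(\tau_*)=n-1.\tag{9}$$

Table 1 compares the resulting threshold with the earlier bounds.

| $n$ | $r$ | Bound (1) | Bound (2) | Exact threshold $1-\alpha_*$ |
|---|---|---|---|---|
| 4 | 1 | 0.232 | 0.333 | 0.944 |
| 5 | 1 | 0.156 | 0.250 | 0.854 |
| 5 | 2 | 0.359 | 0.500 | 0.980 |
| 6 | 1 | 0.118 | 0.200 | 0.783 |
| 6 | 2 | 0.259 | 0.400 | 0.928 |
| 7 | 1 | 0.095 | 0.166 | 0.729 |
| 7 | 2 | 0.204 | 0.333 | 0.878 |
| 7 | 3 | 0.333 | 0.500 | 0.956 |

*Table 1. Bounds on Koczkodaj's index that guarantee feasibility of a complete matrix, rounded down.*

**Remark 1.** The threshold is also exact for the index of the whole matrix. Sufficiency follows from $\mathscr K(\widetilde M)\le\mathscr K(M)$. For the converse, take any reference values and any $\tau\ge\tau_*$, and put

$$m_{ij}=e^\tau\ \ (i<j\le k),\qquad m_{il}=1/\mu_l\ \ (i\le k<l),\qquad m_{ll'}=\mu_l/\mu_{l'}\ \ (l,l'>k).\tag{10}$$

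Every triad product is $1$ or $e^{\pm\tau}$. So $\mathscr K(M)=1-e^{-\tau}$, also after comparisons with references are deleted. By assertion 3, $M$ is not feasible.

**Remark 2.** Since $\Lambda_k(\tau)<(k-1)e^\tau$ for $\tau>0$, equation (9) gives $1-\alpha_*>r/(n-1)$ for all $k\ge3$ and $r\ge1$. Moreover, $\sum_{j=1}^{k-1}(1-2j/k)^2=(k-1)(k-2)/(3k)$. Taylor's theorem applied to (9) therefore yields

$$\frac{(k-1)(k-2)}{6k}\tau_*^2\le r\le\frac{(k-1)(k-2)}{6k}\tau_*^2\cosh\tau_*.$$

Hence $1-\alpha_*\sim\sqrt{6r/n}$ as $r/n\to0$.

## 4 Conditions for arbitrary sets of comparisons

Now let $G$ be arbitrary, with adjacency matrix $B$. Let $\gamma$ be the least eigenvalue of $D-B$, and put

$$\rho_0=\rho(D^{-1}B)=\max_{\varphi\ne0}\frac{\varphi^TB\varphi}{\varphi^TD\varphi}.$$

Both numbers depend only on the pattern. The identity

$$\varphi^T(D-B)\varphi=\sum_ir_i\varphi_i^2+\sum_{\{i,j\}\in E(G)}(\varphi_i-\varphi_j)^2$$

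shows that $\gamma>0$, $\gamma\ge\min_ir_i$ and $\rho_0<1$.

**Theorem 2.** *Let $\tau=\tau(\widetilde M)$. The matrix $M$ is feasible if*

$$\text{(a)}\quad\Lambda_k(\tau)<k-1+\gamma\qquad\text{or}\qquad\text{(b)}\quad\rho_0\cosh\frac{(k-2)\tau}k<1.$$

*In particular, suppose that each unknown concept is compared with at least $q\ge1$ references. Then $\Lambda_k(\tau)<k-1+q$ guarantees feasibility, whichever other comparisons are missing. This bound is the best possible for that class of patterns.*

The proof uses Bendixson's classical device of passing to the symmetric part of a matrix. Condition (b) is an analogue of the bound of Aupetit and Genest [1] for matrices on a bounded scale.

*Proof.* Take a completion $H$ of $\widetilde M$ with $\tau(H)=\tau$. Put

$$g_i=\prod_lh_{il}^{1/k},\qquad y_{ij}=\ln\frac{h_{ij}g_j}{g_i}=\frac1k\sum_lt_{ijl}.$$

Then $y_{ji}=-y_{ij}$ and $|y_{ij}|\le(k-2)\tau/k$. Lemma 3 with equal weights, applied to $H$ and $H^T$, gives $\sum_{j\ne i}e^{\pm y_{ij}}\le\Lambda_k(\tau)$. For $\tau=0$ this is trivial. Consequently

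$$\sum_{j\ne i}(\cosh y_{ij}-1)\le\Lambda_k(\tau)-k+1.\tag{11}$$

All terms are nonnegative, so (11) remains true when $j$ is restricted to the neighbours of $i$ in $G$.

Let $u\ge0$ be an eigenvector of $Q$ for $\rho(Q)$, and put $\varphi_i=u_i/g_i$. Summing over ordered pairs of adjacent vertices of $G$, we obtain

$$\rho(Q)\,\varphi^TD\varphi=\sum_{i\sim j}\varphi_i\varphi_je^{y_{ij}}=\sum_{i\sim j}\varphi_i\varphi_j\cosh y_{ij}.$$

By (11) and $2\varphi_i\varphi_j\le\varphi_i^2+\varphi_j^2$, the last sum is at most $\varphi^TB\varphi+(\Lambda_k(\tau)-k+1)\varphi^T\varphi$. Under (a), this is less than $\varphi^TD\varphi$. The same sum is also at most $\cosh((k-2)\tau/k)\,\varphi^TB\varphi$, which under (b) is less than $\varphi^TD\varphi$. In both cases $\rho(Q)<1$, and Lemma 1 applies.

If all $r_i\ge q$, then $\gamma\ge q$. Optimality follows from Theorem 1 with $G$ complete and all $r_i=q$. ∎

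For an individual pattern $P$, define its threshold $\tau_P$ as the infimum of $\tau(\widetilde M)$ over all infeasible matrices with that pattern, with $\inf\emptyset=\infty$. The next theorem locates it within a factor of about $\sqrt3$ when the $d_i$ are large and $\rho_0\ge1/2$. The latter condition holds, for example, if $r_i\le d_i/2$ for all $i$.

**Theorem 3.** *For each $\varepsilon>0$ there is $\delta_0$ such that every pattern $P$ with $\min_id_i\ge\delta_0$ and $\rho_0\ge1/2$ satisfies*

$$\tau_0\le\tau_P\le(\sqrt3+\varepsilon)\tau_0,\qquad\text{where }\tau_0=\operatorname{arcosh}(1/\rho_0).$$

*Proof.* The lower bound follows from Theorem 2(b). For the upper bound put $\tau=(\sqrt3+\varepsilon)\tau_0$ and $\delta=\min_id_i$.

*A random matrix.* Draw $u_1,\dots,u_k$ independently and uniformly from $[0,1)$. For $i\ne j$ put

$$x_{ij}=\tau\big(1-2\{u_j-u_i\}\big),\tag{12}$$

where braces denote the fractional part. Almost surely $x_{ji}=-x_{ij}$, and $x_{ij}+x_{jl}+x_{li}=\pm\tau$ for distinct indices. Setting $m_{ij}=e^{x_{ij}}$ on the edges of $G$ thus gives $\tau(\widetilde M)\le\tau$. The variables belonging to distinct edges are pairwise independent and uniform on $[-\tau,\tau]$.

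*A lower bound for $\rho(Q)$.* Restrict all matrices to a component of $G$ on which $D^{-1}B$ has spectral radius $\rho_0$. This cannot increase $\rho(Q)$. Take $\varphi>0$ with $B\varphi=\rho_0D\varphi$ and $\varphi^TD\varphi=1$. Orient each edge $e=(i,j)$ arbitrarily and put $\omega_e=\varphi_i\varphi_j$, so that $2\sum_e\omega_e=\rho_0$.

Let $w>0$ be the Perron vector of $Q$. Put $v_i=\ln(w_i/\varphi_i)$ and $(\nabla v)_e=v_j-v_i$. Averaging the eigenvalue equations, as in the variational formula of Donsker and Varadhan [7], gives

$$\rho(Q)=\sum_i\varphi_i^2\frac{(Nw)_i}{w_i}=2\sum_e\omega_e\cosh\big(x_e+(\nabla v)_e\big).$$

Use the inner product $\langle f,g\rangle=\sum_e\omega_ef_eg_e$, and let $\Pi$ be the orthogonal projection onto the space of all gradients. Put $z_e=\sinh x_e$. Since $\cosh(x+h)\ge\cosh x+h\sinh x+h^2/2$,

$$\rho(Q)\ge2\sum_e\omega_e\cosh x_e+2\langle z,\nabla v\rangle+\|\nabla v\|^2\ge2\sum_e\omega_e\cosh x_e-\|\Pi z\|^2.\tag{13}$$

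*The expected value.* The $z_e$ are uncorrelated and have mean zero. Also $\mathbb Ez_e^2\le\frac13\sinh^2\tau$, because $|\sinh(s\tau)|\le|s|\sinh\tau$ for $|s|\le1$. Writing $\mathbf 1_e$ for the indicator of $e$, we get

$$\mathbb E\|\Pi z\|^2\le\frac{\sinh^2\tau}3\sum_e\|\Pi\mathbf 1_e\|^2=\frac{\sinh^2\tau}3\sum_e\omega_e(\Pi\mathbf 1_e)_e.$$

The number $(\Pi\mathbf 1_e)_e$ is $\omega_e$ times the effective resistance across $e$ in the network with conductances $\omega$. By Kirchhoff's theorem [16, Section 4.2], it equals the probability that $e$ lies in a spanning tree drawn with probability proportional to the product of its conductances. The last sum is therefore the expected value of $\sum_{e\in\mathcal T}\omega_e$ for this random tree $\mathcal T$.

Root any spanning tree. For a vertex $i$ with parent $j$, use $2\varphi_i\varphi_j\le\sqrt\delta\,\varphi_i^2+\varphi_j^2/\sqrt\delta$. This gives

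$$\sum_{e\in\mathcal T}\omega_e\le\frac12\sum_i\Big(\sqrt\delta+\frac{d_i}{\sqrt\delta}\Big)\varphi_i^2\le\frac1{\sqrt\delta}.$$

Hence (13) yields

$$\mathbb E\rho(Q)\ge\rho_0\frac{\sinh\tau}\tau-\frac{\sinh^2\tau}{3\sqrt\delta}.\tag{14}$$

*Conclusion.* Let $\beta=(\sqrt3+\varepsilon)^2/3>1$. Comparing power series, with $3^j\ge2j+1$, gives $\sinh(\tau)/\tau-1\ge\beta(\cosh\tau_0-1)$. Since $\rho_0\cosh\tau_0=1$,

$$\rho_0\frac{\sinh\tau}\tau-1\ge(\beta-1)\rho_0(\cosh\tau_0-1)\ge\frac{\beta-1}4\tau_0^2.$$

As $0<\tau_0\le\operatorname{arcosh}2$, we have $\sinh^2\tau\le C\tau_0^2$ with $C$ depending only on $\varepsilon$. So the right side of (14) exceeds $1$ once $\delta$ is large enough in terms of $\varepsilon$. Some outcome then has $\rho(Q)>1$, and it is infeasible by Lemma 1. ∎

**Remark 3.** Neither of the constants $1$ and $\sqrt3$ can be improved. For complete patterns with $r=1$ and $k\to\infty$, we have $\tau_0\sim\sqrt{2/k}$, while $\tau_P\sim\sqrt{6/k}$ by Remark 2.

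For the other constant, fix $s\ge1$, let all $r_i=1$, and join $i$ to $i\pm1,\dots,i\pm s$ modulo $k$. Formula (12) with $u_i=(i-1)/k$ and any fixed $\tau>0$ gives

$$\rho(Q)=\frac2{2s+1}\sum_{j=1}^s\cosh\big((1-2j/k)\tau\big)\longrightarrow\rho_0\cosh\tau\qquad(k\to\infty).$$

Hence $\tau_P\to\tau_0$ for these patterns.

## 5 Inconsistency based bounds for the solution

For complete $M$, the references alone suggest the value $\nu_i=\frac1r\sum_{l>k}m_{il}\mu_l$ for $c_i$. Below the threshold, the largest possible deviations of the HRE solution from this value can be found exactly.

**Theorem 4.** *Let $M$ be complete and $\tau(M)\le\tau$, where $0<\tau<\tau_*$. Put*

$$a=\frac12\ln\frac{n-1+e^\tau}{n-1+e^{-\tau}},\qquad S=\frac{\sinh(ka)}{\sinh(\tau-ka)}.$$

*Then, for all $i\le k$,*

$$1-\frac{k-1}n(1-e^{-\tau})\ \le\ \frac{\mu_i}{\nu_i}\ \le\ \frac{r(1+e^\tau S)}{n-1+e^\tau}.$$

*Both bounds are attained.*

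*Proof.* Fix a reference $l$, and define $h_{ij}=m_{li}m_{ij}m_{jl}$ on the indices $\{1,\dots,k,l\}$. Then $h_{il}=1$, $e^{-\tau}\le h_{ij}\le e^\tau$ and $\tau(H)\le\tau$. Consider the system

$$(n-1)y_i=1+\sum_{j\le k,\ j\ne i}h_{ij}y_j,\qquad i\le k.\tag{15}$$

Its matrix is similar to $(n-1)A$ by a positive diagonal matrix. By Theorem 1 it has a nonnegative inverse, and the solution $y=y^{(l)}$ is positive. Substitution shows that $\mu_i=\sum_{l>k}m_{il}\mu_ly_i^{(l)}$. It therefore suffices to prove both bounds for $ry_i$.

*Upper bound.* Since $F(\tau)<0$, we have $ka<\tau$. Apply Lemma 3 to $H$ with weight $a$ on each unknown concept and weight $\tau-ka$ on $l$, and rescale $w$ so that $w_l=1$. The rows $i\le k$ give

$$(n-1)w_i\ge1+\sum_{j\le k,\ j\ne i}h_{ij}w_j,$$

so $y_i\le w_i$. Row $l$ gives $\sum_{j\le k}w_j\le S$. Thus (15) implies $(n-1)y_i\le1+e^\tau(S-y_i)$, which is the upper bound.

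For the matrix (10) with the present $\tau$, the matrix $H$ is $\tau$-cyclic with $l$ placed first. All these inequalities are then equalities for $i=1$.

*Lower bound.* Let $H'$ be the submatrix of $H-I$ on $\{1,\dots,k\}\setminus\{i\}$. Passing to a principal submatrix does not increase the spectral radius of a nonnegative matrix, so $\rho(H')<n-1$. Hence

$$R=\big((n-1)I-H'\big)^{-1}=\sum_{s\ge0}(n-1)^{-s-1}(H')^s.$$

For a positive vector $u$, let $\bar u$ be its entrywise reciprocal. The number $u^T(H')^s\bar u$ is a sum over $(k-1)(k-2)^s$ walks, and reversing a walk inverts its term. Since $x+1/x\ge2$, the sum is at least the number of walks. Therefore

$$u^TR\bar u\ge\sigma,\qquad\text{where }\sigma=\frac{k-1}{r+1}.$$

Use this for the all-ones vector $\mathbf 1$ and for $u=(h_{ij})_{j\le k,\,j\ne i}\ge e^{-\tau}\mathbf 1$. Eliminating the other variables from (15) gives

$$(n-1)y_i=1+u^TR\mathbf 1+y_i\,u^TR\bar u\ge1+e^{-\tau}\sigma+\sigma y_i.$$

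As $n-1-\sigma=nr/(r+1)$, it follows that $ry_i\ge(r+1+(k-1)e^{-\tau})/n$. This is the lower bound.

Equality holds if $m_{ij}=e^{-\tau}$ for this $i$ and all other $j\le k$, the comparisons among the remaining unknown concepts equal $1$, and the entries involving references are as in (10). ∎

## 6 Summary

When all unknown concepts are compared with one another, equation (4) gives the exact level of Koczkodaj's index below which a positive HRE solution is guaranteed. At that level only the cyclic matrices fail. For complete matrices the threshold is considerably higher than the earlier bounds, and below it the solution obeys sharp two-sided estimates.

When comparisons between unknown concepts are missing, the guarantee obtained is optimal for the class of patterns with at least $q$ reference comparisons per unknown concept. For an individual pattern with large degrees and $\rho_0\ge1/2$, the threshold for $-\ln(1-\mathscr K)$ is determined up to a factor of about $\sqrt3$. An exact formula for a general pattern is left open.

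## References

1. B. Aupetit, C. Genest. On some useful properties of the Perron eigenvalue of a positive reciprocal matrix in the context of the analytic hierarchy process. *European J. Oper. Res.* 70 (1993), 263–268.
2. S. Bozóki, J. Fülöp, W. W. Koczkodaj. An LP-based inconsistency monitoring of pairwise comparison matrices. *Math. Comput. Modelling* 54 (2011), 789–793.
3. S. Bozóki, T. Rapcsák. On Saaty's and Koczkodaj's inconsistencies of pairwise comparison matrices. *J. Global Optim.* 42 (2008), 157–175.
4. V. Čerňanová, W. W. Koczkodaj. Special cases of pairwise comparisons matrices represented by Toeplitz matrices. arXiv:1703.03669.
5. J. M. Colomer. Ramon Llull: from 'Ars electionis' to social choice theory. *Soc. Choice Welf.* 40 (2013), 317–328.
6. G. Crawford, C. Williams. A note on the analysis of subjective judgment matrices. *J. Math. Psych.* 29 (1985), 387–405.
7. M. D. Donsker, S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA* 72 (1975), 780–783.
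8. S. Furtado, C. Johnson. Completions of pairwise comparison data that minimize the triad measure of inconsistency. arXiv:2510.12351.
9. W. W. Koczkodaj. A new definition of consistency of pairwise comparisons. *Math. Comput. Modelling* 18(7) (1993), 79–84.
10. W. W. Koczkodaj, R. Szwarc. On axiomatization of inconsistency indicators for pairwise comparisons. *Fund. Inform.* 132 (2014), 485–500.
11. K. Kułakowski. Heuristic Rating Estimation approach to the pairwise comparisons method. *Fund. Inform.* 133 (2014), 367–386.
12. K. Kułakowski. Notes on the existence of solutions in the pairwise comparisons method using the Heuristic Rating Estimation approach. arXiv:1402.4064. Journal version: *Ann. Math. Artif. Intell.* 77 (2016), 105–121.
13. K. Kułakowski. On the properties of the priority deriving procedure in the pairwise comparisons method. arXiv:1401.8219.
14. K. Kułakowski, A. Kędzior, J. Szybowski, J. Mazurek. Mean-based incomplete pairwise comparisons method with the reference values. arXiv:2207.10783.
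15. H. G. Landau. On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.* 15 (1953), 143–148.
16. R. Lyons, Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.
17. J. W. Moon. An extension of Landau's theorem on tournaments. *Pacific J. Math.* 13 (1963), 1343–1345.
18. R. J. Plemmons. M-matrix characterizations. I. Nonsingular M-matrices. *Linear Algebra Appl.* 18 (1977), 175–188.
19. T. L. Saaty. A scaling method for priorities in hierarchical structures. *J. Math. Psych.* 15 (1977), 234–281.
20. J. Szybowski, K. Kułakowski, J. Mazurek. Sufficient conditions for a Heuristic Rating Estimation Method application. arXiv:2605.08991 (2026).
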